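\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\R{{\mathbb R}}
\def\X{{\mathcal X}}
\def\argmin{{\rm argmin}}
\def\dist{{\rm dist}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The Optimal Ergodic Rate of the Projected Subgradient Method\\ without Lipschitz Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lipschitz-free ergodic bound of Xia, Zhang and Zhu for the projected subgradient method is proportional to the largest subgradient norm encountered, so it gives no uniform rate for non-Lipschitz objectives. We give time-varying step-sizes that retain this bound and also satisfy a second one, free of subgradient norms. The second bound is $\mathcal O(t^{-1/3})$ for bounded convex functions and $\mathcal O(t^{-1/(3-\alpha)})$ for $\alpha$-H\"older ones, and it extends to every modulus of continuity. A matching lower bound shows that no deterministic step-size rule improves these rates in $t$.
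\end{abstract}

\section{Introduction}
Consider the problem
\[
x^*\in\argmin_{x\in\X}f(x),
\]
in which $f:\X\to\R$ is convex and the compact convex set $\X\subset\R^n$ satisfies $\X\subset B(x^*,R)$. Starting from $x_1\in\X$, the projected subgradient method (PSG) iterates
\[
x_{s+1}=\Pi_\X(x_s-\eta_sg_s),\qquad g_s\in\partial f(x_s).
\]
Norms, balls and the projection $\Pi_\X$ are Euclidean. We write
\[
L_t=\max_{s\le t}\|g_s\|,\qquad
\bar x_t^{(k)}=\frac{\sum_{s=1}^ts^{k/2}x_s}{\sum_{s=1}^ts^{k/2}},\qquad
\bar x_t=\bar x_t^{(0)} .
\]

If a bound $L$ on all subgradient norms is known, the step-size $R/(L\sqrt s)$ gives $f(\bar x_t)-f(x^*)\le 3RL/(2\sqrt t)$ \cite{Zhu}, and the order $t^{-1/2}$ is optimal \cite{Nesterov}. Xia, Zhang and Zhu \cite{XZZ} dispensed with $L$. For $a\in[0,1]$, their step-size
\begin{equation}\label{xzz}
\eta_s=\frac{R}{s^{a/2}\max_{j\le s}\{\|g_j\|j^{(1-a)/2}\}}
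\end{equation}
guarantees
\begin{equation}\label{xzzbound}
f(\bar x_t)-f(x^*)\le\frac{3RL_t}{2\sqrt t}
\end{equation}
for every convex $f$, with similar bounds for weighted averages (weak ergodic convergence). The AdaGrad-norm step-size \cite{SM,DHS,Levy}
\begin{equation}\label{ada}
\eta_s=\frac{R}{(2\sum_{j\le s}\|g_j\|^2)^{1/2}}
\end{equation}
gives the bound $R(2\sum_{s\le t}\|g_s\|^2)^{1/2}/t$. Neither result controls the subgradient norms, and a single large one can stall either method.

\begin{example}\label{ex}
Let $f(x)=x-\sqrt x$ on $[0,1]$, so that $x^*=1/4$ and $R=3/4$. Under \eqref{xzz} and for small $x_1>0$, we have $x_2=x_1+3/4$ and $\eta_s\le R/|g_1|$ for all $s$. Fix $t\ge4$ and let $x_1\downarrow0$. Then $|g_1|\to\infty$, so $\bar x_t\to\frac34(1-\frac1t)$ and the error tends to a limit of at least $1/16$. Step-size \eqref{ada} stalls in the same way at $3/(4\sqrt2)$.
\end{example}

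Later work extends \eqref{xzzbound} to mirror descent \cite{YA} and to a gliding method with interior iterates \cite{Glide}, whose bound still contains $L_t$. The sharp constants in \cite{Hull} assume bounded subgradients, and the rates in \cite{Kovalev} assume that subgradient norms grow at most affinely with $f(x)-f(x^*)$, which fails in Example \ref{ex}. Rates without a global Lipschitz constant are known for the best iterate of the normalized method \cite{Shor,Nesterov,Grimmer}, which requires function values, and for methods that first transform the problem \cite{Radial}. To our knowledge, the best possible rate for the average $\bar x_t$ of PSG has not been determined for non-Lipschitz objectives. We determine it under the following assumption.

\begin{assumption}\label{ass}
The set $\X$ contains a ball $B(c,r)$, and $|f(x)-f(x')|\le\omega(\|x-x'\|)$ for all distinct $x,x'\in\X$. Here $\omega:(0,\infty)\to(0,\infty)$ is nondecreasing and $\omega(\rho)/\rho$ is nonincreasing. We put $\kappa=R/r$.
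\end{assumption}

A constant $\omega$ is allowed. Hence Assumption \ref{ass} covers every bounded convex function, continuous or not, once we work in the affine hull of $\X$.

Section 2 presents step-sizes that satisfy \eqref{xzzbound} and, on the same trajectory, an ergodic bound independent of the subgradient norms. Section 3 proves that the second bound has the optimal order in $t$ for every $\omega$. In particular, no deterministic step-size rule extends the ergodic rate $t^{-1/2}$ to the $\alpha$-H\"older class with $\alpha<1$.

\section{A Family of Clipped Step-sizes}
Fix thresholds $0<\tau_1\le\tau_2\le\cdots$. We assume $g_s\ne0$, since otherwise $x_s$ is optimal. Define
\begin{equation}\label{step}
\eta_s=\frac R{\sqrt2}\max\left\{\frac1{L_s\sqrt s},\ \frac1{\max\{\|g_s\|,\tau_s\}\sqrt{Q_s}}\right\},
\end{equation}
where
\[
Q_s=\sum_{j=1}^sq_j^2,\qquad q_j=\min\{1,\|g_j\|/\tau_j\}.
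\]
The first entry of the maximum is \eqref{xzz} with $a=1$, up to a constant. The second applies \eqref{ada} to rescaled subgradients, an idea of Levy \cite{Levy}. The rescaling here is a clipping; for clipped methods in stochastic optimization see \cite{MJ,Clip}. Like \eqref{xzz}, the rule uses neither function values nor the horizon.

We first state the H\"older case, which is a special case of Theorem \ref{general} below.

\begin{theorem}\label{holder}
Let $\alpha\in[0,1]$, $p=(1-\alpha)/(3-\alpha)$, and $\tau_s=\tau s^p$ with any $\tau>0$. If Assumption \ref{ass} holds with $\omega(\rho)=K\rho^\alpha$, then PSG with step-size \eqref{step} satisfies, for every $t\ge1$,
\[
f(\bar x_t)-f(x^*)\le\min\left\{\frac{\sqrt2RL_t}{\sqrt t},\
C\max\{\sigma,\sigma^{-1}\}\,KR^\alpha\left(\frac{\kappa^2}t\right)^{\frac1{3-\alpha}}\right\},
\]
where $C$ is an absolute constant and $\sigma=\tau r\kappa^{2p}/(KR^\alpha)$. The first bound does not need Assumption \ref{ass}.
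\end{theorem}

\begin{remark}
The first bound implies \eqref{xzzbound}; its constant $\sqrt2$ is that of \eqref{ada}. The second bound is the new one. It holds for every starting point and every choice of subgradients, however fast their norms grow. In Example \ref{ex}, where $\alpha=1/2$ and $K=1$, it is $\mathcal O(t^{-2/5})$ uniformly in $x_1$.
\end{remark}

\begin{remark}
The choice of $\tau$ affects only the constant. Thus $\tau_s=s^{1/3}$ gives $\mathcal O(t^{-1/3})$ for every bounded convex function, and $\mathcal O(t^{-1/2})$ whenever the subgradients stay bounded, with $R$ as the only input.
\end{remark}

We now define the rate for a general modulus. The function $\theta\mapsto\theta^3/\omega(R\theta)$ is continuous, strictly increasing, and tends to $0$ as $\theta\downarrow0$. So for real $t\ge\kappa^2$ there is a unique $\theta_t\in(0,1]$ with
\begin{equation}\label{theta}
t\,\theta_t^3\,\omega(R)=\kappa^2\omega(R\theta_t).
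\end{equation}
Put $\theta_t=1$ for $t<\kappa^2$, and let
\[
\varepsilon_t=\omega(R)\theta_t,\qquad \tau_t^*=\frac{\omega(R\theta_t)}{r\theta_t}.
\]
For $\omega(\rho)=K\rho^\alpha$ and $t\ge\kappa^2$ we get $\theta_t=(\kappa^2/t)^{1/(3-\alpha)}$ and $\tau_t^*=(KR^\alpha/r)(t/\kappa^2)^p$. Hence Theorem \ref{holder} follows from the next result with $k=0$.

\begin{theorem}\label{general}
Let $k>-1$ and $c_k=\max\{1+k/2,\,1/(1+k)\}$. For every $t\ge1$, PSG with step-size \eqref{step} satisfies
\begin{equation}\label{boundA}
f(\bar x_t^{(k)})-f(x^*)\le c_k\frac{\sqrt2RL_t}{\sqrt t}.
\end{equation}
If Assumption \ref{ass} holds, and there is $\sigma>0$ with $\tau_s=\sigma\tau_s^*$ for all $s\ge\kappa^2$, then also
\begin{equation}\label{boundB}
f(\bar x_t^{(k)})-f(x^*)\le c_k\,C\max\{\sigma,\sigma^{-1}\}\,\varepsilon_t .
\end{equation}
One may take $C=3400$; this constant is not optimized.
\end{theorem}

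Write $\delta_s=f(x_s)-f(x^*)$, $u_s=g_s/\|g_s\|$ and $h_s=\eta_s\|g_s\|$. For $z\in\X$, the subgradient inequality and the nonexpansiveness of $\Pi_\X$ give
\begin{align}
u_s^T(x_s-z)&\ge (f(x_s)-f(z))/\|g_s\|,\label{sub}\\
\|x_{s+1}-z\|^2&\le\|x_s-z\|^2-2h_su_s^T(x_s-z)+h_s^2.\label{proj}
\end{align}
Under Assumption \ref{ass}, put $V=\omega(R)$, so that $0\le f-f(x^*)\le V$ on $\X$. Taking $z=c+ru_s$ in \eqref{sub} gives
\begin{equation}\label{inward}
u_s^T(x_s-c)\ge r-V/\|g_s\|.
\end{equation}
Thus large subgradients push the iterate towards $c$, and this limits how often they occur. The proof uses two lemmas. The first is the usual AdaGrad estimate, adapted to \eqref{step}.

\begin{lemma}\label{adalemma}
Let $T_s$ be nondecreasing with $\tau_s\le T_s\le\max\{\tau_s,L_s\}$, and put $A_s=\min\{L_s\sqrt s,\,T_s\sqrt{Q_s}\}$. If $z\in\X\subset B(z,D)$, then under \eqref{step},
\[
\sum_{s=1}^tT_sq_s\,u_s^T(x_s-z)\le\frac{D^2+R^2}{\sqrt2R}A_t .
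\]
\end{lemma}

\begin{proof}
Let $a_s=T_sq_s$. We claim that $a_s\le L_s$ and $h_s=Ra_s/(\sqrt2A_s)$. If $L_s\le\tau_s$, then $T_s=\tau_s$, $a_s=\|g_s\|$ and $\eta_s=R/(\sqrt2A_s)$. If $L_s>\tau_s$, then $T_s$ and $\max\{\|g_s\|,\tau_s\}$ are at most $L_s$. Since $Q_s\le s$, both $h_s$ and $Ra_s/(\sqrt2A_s)$ then equal $Rq_s/\sqrt{2Q_s}$. This proves the claim.

Both $sL_s^2$ and $T_s^2Q_s$ increase by at least $a_s^2$ at step $s$. Hence $A_s^2\ge A_{s-1}^2+a_s^2$ with $A_0=0$, and so $a_s^2/A_s\le2(A_s-A_{s-1})$. By \eqref{proj},
\[
a_su_s^T(x_s-z)\le\frac{A_s}{\sqrt2R}\left(\|x_s-z\|^2-\|x_{s+1}-z\|^2\right)+\frac R{\sqrt2}(A_s-A_{s-1}).
\]
Summation by parts finishes the proof, because $A_s$ is nondecreasing.
\end{proof}

The standard analysis weights $\delta_s$ by $\eta_s$, which is useless when $\|g_s\|$ is huge. The second lemma weights it by the step length $h_s$ instead. Its proof combines two known devices: comparison with an earlier iterate \cite{SZ}, and contraction towards the centre of an inner ball \cite{FKM}.

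\begin{lemma}\label{excursion}
Let Assumption \ref{ass} hold and let the step-sizes be arbitrary nonnegative numbers. If $H>0$ and $h_s\le H$ on an interval $J$ of indices, then
\[
\sum_{s\in J}h_s\big(\delta_s-\omega(7\kappa H)\big)_+\le\frac{4V}r\Big(R^2+\sum_{s\in J}\eta_s\delta_s\Big).
\]
\end{lemma}

\begin{proof}
If $H>r$, the left side is zero, so let $H\le r$. Suppose that $s\in J$, $\lambda\in[H/r,1]$, and $z=(1-\lambda)v+\lambda c$ for some $v\in\X$ with $f(v)\le f(x_s)$. By \eqref{sub} and \eqref{inward}, $u_s^T(x_s-z)\ge\lambda(r-V/\|g_s\|)$. Since $h_s\le\lambda r$, \eqref{proj} gives
\begin{equation}\label{contract}
\|x_{s+1}-z\|^2+\lambda rh_s\le\|x_s-z\|^2+2\lambda V\eta_s .
\end{equation}

Fix a level $\ell\in[0,V]$. Split $\{s\in J:\delta_s>\ell\}$ into maximal intervals. For such an interval $I$, put $W=V\sum_{s\in I}\eta_s$.

If $I$ starts at the first index of $J$, sum \eqref{contract} over $I$ with $\lambda=1$ and $z=c$. This gives $r\sum_{s\in I}h_s\le4R^2+2W$.

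Otherwise $I$ starts at $b+1$, where $b\in J$ and $\delta_b\le\ell$. Take $v=x_b$ and $\lambda=H/r$, and put $\rho=\lambda R=\kappa H$. Then $\|x_b-z\|\le2\rho$ and $\|x_{b+1}-z\|\le2\rho+H\le3\rho$. Summing \eqref{contract} from $b+1$ onwards shows that
\[
\max_{s\in I}\|x_s-z\|^2\le9\rho^2+2\lambda W,\qquad \lambda r\sum_{s\in I}h_s\le9\rho^2+2\lambda W .
\]
If $2\lambda W\le9\rho^2$, the first inequality gives $\|x_s-x_b\|\le7\rho$, and hence $\delta_s\le\ell+\omega(7\rho)$, for all $s\in I$. If $2\lambda W>9\rho^2$, the second gives $r\sum_{s\in I}h_s\le4W$.

Adding over all the intervals, we obtain
\[
r\sum_{s\in J}h_s\mathbf 1\{\delta_s>\ell+\omega(7\kappa H)\}\le4R^2+4V\sum_{s\in J}\eta_s\mathbf 1\{\delta_s>\ell\}.
\]
Integration over $\ell\in[0,V]$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
We bound $\sum_{s\le t}\delta_s$ in two ways and then pass to weighted averages.

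\emph{Step 1: the bound in terms of $L_t$.} Apply Lemma \ref{adalemma} with $T_s=\max\{\tau_s,L_s\}$, $z=x^*$ and $D=R$. Since $T_sq_s\ge\|g_s\|$, \eqref{sub} gives
\begin{equation}\label{sumA}
\sum_{s=1}^t\delta_s\le\sqrt2RA_t\le\sqrt2RL_t\sqrt t .
\end{equation}

In Steps 2 to 4 we work under the hypotheses of \eqref{boundB} and prove
\begin{equation}\label{sumB}
\sum_{s=1}^t\delta_s\le3400\max\{\sigma,\sigma^{-1}\}\,t\varepsilon_t .
\end{equation}
This is trivial for $t<\kappa^2$, where $\varepsilon_t=V$. For real $t\ge\kappa^2$ put $N_t=\kappa^2/\theta_t^2$. As $\theta_t$ is decreasing, \eqref{theta} shows that $t\theta_t^3$ is nonincreasing and $t\theta_t^2$ is nondecreasing. It follows that
\begin{equation}\label{ident}
\kappa^2\le N_t\le t,\qquad \tau_t^*=\frac{Vt}{rN_t},\qquad
t\varepsilon_t=N_t\,\omega(R\theta_t)=R\tau_t^*\sqrt{N_t}\ge\kappa V\sqrt t .
\end{equation}
It also follows that $N_t/t^{2/3}$ and $\tau_t^*$ are nondecreasing, while $\tau_t^*/t^{1/3}$ is nonincreasing.

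\emph{Step 2: the growth of $Q_t$.} Apply Lemma \ref{adalemma} with $T_s=\tau_s$, $z=c$ and $D=2R$. By \eqref{inward} and $\tau_sq_s\le\|g_s\|$, every integer $t\ge1$ satisfies
\begin{equation}\label{path}
\sum_{s=1}^t\tau_sq_s\le\frac{Vt}r+4\kappa\tau_t\sqrt{Q_t}.
\end{equation}
Put $\nu=\max\{1,\sigma^{-1}\}$, and write $Q_v=Q_{\lfloor v\rfloor}$ for real $v$. We claim that
\begin{equation}\label{Qbound}
Q_v\le136\,\nu N_v\qquad(v\ge\kappa^2).
\end{equation}
For $v\le8\kappa^2$ this follows from $Q_v\le v\le 8N_v$. For $v>8\kappa^2$, all integers $s\in(v/8,v]$ satisfy $\sigma\tau_v^*/2\le\tau_s\le\sigma\tau_v^*$. Using $q_s^2\le q_s$ and \eqref{path}, we get
\[
Q_v-Q_{v/8}\le\frac{2N_v}\sigma+8\kappa\sqrt{Q_v}\le\frac{2N_v}\sigma+\frac{Q_v}2+32\kappa^2 .
\]
Hence $Q_v\le2Q_{v/8}+68\nu N_v$. Since $N_{v/8}\le N_v/4$, induction gives \eqref{Qbound}.

\emph{Step 3: unclipped steps.} Call step $s$ \emph{clipped} if $\|g_s\|>\tau_s$. Apply Lemma \ref{adalemma} with $T_s=\tau_s$ and $z=x^*$. Every term of the sum is nonnegative, and the term of an unclipped step is at least $\delta_s$. By \eqref{Qbound} and \eqref{ident},
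\begin{equation}\label{unclipped}
\sum_{s\le t,\ s\text{ unclipped}}\delta_s\le\sqrt2R\tau_t\sqrt{Q_t}\le17\sigma\sqrt\nu\,t\varepsilon_t .
\end{equation}

\emph{Step 4: clipped steps.} By \eqref{step} and $Q_s\le s$, every step satisfies
\begin{equation}\label{lengths}
h_s\le\frac R{\sqrt{2Q_s}},\qquad h_s^2\le\frac{R^2}2\Big(\frac1s+\frac{q_s^2}{Q_s}\Big).
\end{equation}
A clipped step has $q_s=1$ and $h_s=R/\sqrt{2Q_s}$. It therefore lies in one of the intervals
\[
J_m=\{s\le t:m\le Q_s<2m\},\qquad m\in\{1,2,4,\dots\},\quad m\le Q_t .
\]
On $J_m$ we have $h_s\le H:=R/\sqrt m$. The interval contains at most $m$ clipped steps, and each has $h_s\ge H/2$. Since $s\ge m$ on $J_m$, \eqref{lengths} gives $\sum_{s\in J_m}h_s^2\le\frac12R^2(3+\log(t/m))$. Then \eqref{sub} and \eqref{proj} with $z=x^*$ give
\[
R^2+\sum_{s\in J_m}\eta_s\delta_s\le\frac32R^2+\frac12\sum_{s\in J_m}h_s^2
\le\frac{R^2}4\Big(9+\log\frac tm\Big)\le\frac94R^2\Big(\frac tm\Big)^{1/4}.
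\]
By Lemma \ref{excursion},
\[
\sum_{s\in J_m,\ s\text{ clipped}}\delta_s\le m\,\omega(7\kappa R/\sqrt m)+18\kappa V(mt)^{1/4}.
\]
Let $\bar m=136\nu N_t$, so that $m\le\min\{\bar m,t\}$. The two monotonicity properties of $\omega$ give
\[
m\,\omega(7\kappa R/\sqrt m)\le7\sqrt{m\bar m}\,\omega(\kappa R/\sqrt{\bar m})\le7\sqrt{m\bar m}\,\omega(R\theta_t).
\]
Summing the two geometric series in $m$ and using \eqref{ident}, we find
\[
\sum_{s\le t,\ s\text{ clipped}}\delta_s\le24\bar m\,\omega(R\theta_t)+114\kappa V\sqrt t\le(3264\nu+114)\,t\varepsilon_t .
\]
Together with \eqref{unclipped}, this proves \eqref{sumB}.

\emph{Step 5: weighted averages.} The sequences $L_s$ and $\sqrt s\,\varepsilon_s$ are nondecreasing. So \eqref{sumA} and \eqref{sumB} give $\sum_{j\le s}\delta_j\le B\sqrt s$ for all $s\le t$, with $B=\sqrt2RL_t$ and $B=3400\max\{\sigma,\sigma^{-1}\}\sqrt t\,\varepsilon_t$ respectively. For $k\ge0$,
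\[
\sum_{s=1}^ts^{k/2}\delta_s\le Bt^{(k+1)/2},\qquad\sum_{s=1}^ts^{k/2}\ge\frac{t^{1+k/2}}{1+k/2}.
\]
For $-1<k<0$, summation by parts gives
\[
\sum_{s=1}^ts^{k/2}\delta_s\le B\sum_{s=1}^ts^{k/2}(\sqrt s-\sqrt{s-1})\le\frac{Bt^{(k+1)/2}}{k+1},\qquad\sum_{s=1}^ts^{k/2}\ge t^{1+k/2}.
\]
In both cases Jensen's inequality yields $f(\bar x_t^{(k)})-f(x^*)\le c_kB/\sqrt t$.
\end{proof}

\begin{remark}
PSG may reach a boundary point with $\partial f(x_s)=\emptyset$, as emphasized in \cite{Glide}. In that case let $u_s$ be a unit outer normal of $\X$ at $x_s$, and set $x_{s+1}=\Pi_\X(x_s-h_su_s)$ with the limiting values $\|g_s\|=\infty$, $q_s=1$, $\eta_s=0$ and $h_s=R/\sqrt{2Q_s}$. Inequalities \eqref{sub}--\eqref{inward}, Lemma \ref{adalemma} with $T_s=\tau_s$, and Lemma \ref{excursion} remain valid. Hence so does \eqref{boundB}.
\end{remark}

\begin{remark}
For a modulus of order $\rho\log(1/\rho)$ near $0$, such as that of the negative entropy, \eqref{theta} gives $\varepsilon_t=\Theta(\sqrt{\log t/t})$.
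\end{remark}

Table \ref{tab} summarizes the guarantees. The entries ``no rate'' come from Example \ref{ex}, and the last column is proved in Section 3.

\begin{table}[ht]
\centering
\caption{Worst-case order in $t$ of $f(\bar x_t)-f(x^*)$}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
& Family \eqref{xzz} & AdaGrad \eqref{ada} & Family \eqref{step} & Lower bound\\
\midrule
Bounded subgradients & $t^{-1/2}$ & $t^{-1/2}$ & $t^{-1/2}$ & $t^{-1/2}$\\
$\frac12$-H\"older $f$ & no rate & no rate & $t^{-2/5}$ & $t^{-2/5}$\\
Bounded $f$ & no rate & no rate & $t^{-1/3}$ & $t^{-1/3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{A Lower Bound for Every Step-size Rule}
A \emph{step-size rule} chooses $\eta_s\ge0$ as a deterministic function of the history $(x_j,f(x_j),g_j)_{j\le s}$. It may depend on the horizon $t$ and on $R$, $r$, $\omega$ and $f(x^*)$. We call the rule \emph{scalar} if it uses the history only through $(f(x_j),\|g_j\|)_{j\le s}$. The rules \eqref{xzz}, \eqref{ada} and \eqref{step} are scalar, as are the normalized and Polyak step-sizes.

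\begin{theorem}\label{lower}
Fix $t\ge1$, radii with $\kappa=R/r\ge125$, and a modulus $\omega$ as in Assumption \ref{ass}. Put $\beta=\inf_{\rho>0}\omega(\rho)/\omega(\kappa\rho)\in[1/\kappa,1]$. For every step-size rule there are a problem $(f,\X)$ satisfying Assumption \ref{ass} in dimension at most $2\max\{t,\kappa^2\}$, a starting point, and a choice of subgradients such that
\[
f(\bar x_t)-f(x^*)\ge\frac{\beta\,\varepsilon_t}{640}.
\]
The function $f$ is a maximum of finitely many affine functions, and each $g_s$ is the gradient of an active one. A single problem and starting point serve for all scalar rules.
\end{theorem}

In the construction, PSG must raise many coordinates $z_i$, as for Nemirovski's classical function (see \cite{Nesterov}). Progress in these coordinates is paid for by iterates at which another coordinate $w\ge0$ is positive. A large multiple of $w$ is a linear minorant of $f$, so averaging cannot remove this cost. A supporting plane common to the whole trajectory is used for a similar purpose in \cite{Hull}.

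Put $d=r\theta_t\le r$. We first analyse three moves in the polytope
\[
\mathcal T=\{(y,w,b):\ y\le60r,\ \ 0\le w\le d,\ \ 0\le b\le y+w\}.
\]
Call a point of $\mathcal T$ \emph{tight} if $w=(b-y)_+$, and define the potential $\Phi=\min\{y+b,3d\}\in[-d,3d]$.

\begin{lemma}\label{moves}
Let $(y,w,b)$ be tight and $a\ge0$. Let $(y',w',b')$, with potential $\Phi'$, be the projection onto $\mathcal T$ of one of the points
\[
(\tilde y,\tilde w,\tilde b)=
\begin{cases}
(y-a,\ w,\ b), & \text{\rm(A)}\\
(y+a,\ w-2a,\ b-a), & \text{\rm(B), where $w>0$ and $a<b$,}\\
(y+a,\ w-2a,\ 9a), & \text{\rm(C), where $w>0$ and $a\ge b$.}
\end{cases}
\]
Then $(y',w',b')$ is tight and $\Phi'-\Phi\le10w'$. In move {\rm(A)} with $y\le d$, we even have $\min\{a,d\}+\Phi'-\Phi\le10w'$.
\end{lemma}

\begin{proof}
By the optimality conditions of the projection, there is $\mu\ge0$ with
\[
y'=\min\{60r,\tilde y+\mu\},\quad w'=\min\{d,(\tilde w+\mu)_+\},\quad b'=(\tilde b-\mu)_+,\quad\mu(y'+w'-b')=0 .
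\]
Tightness is clear if $\mu>0$ or $w'=0$. Otherwise $\tilde w\ge w'>0$, so $w=b-y>0$, and each of the three moves has $\tilde b-\tilde y\ge\tilde w$. Thus $b'-y'\ge\tilde b-\tilde y\ge w'$, and feasibility forces equality.

If $w'=d$, both inequalities hold because their left sides are at most $5d$. So let $w'<d$. Then
\[
w'\ge\tilde w+\mu,\qquad y'+b'\le\tilde y+\max\{\mu,\tilde b\}.
\]

In move (A) we get $\mu\le w'$ and $y'+b'\le y+b-a+w'$, so $\Phi'\le\Phi+w'$. If moreover $y\le d$, then $y+b\le2y+w\le3d$. Hence $\Phi=y+b$ and $\Phi'\le\Phi-a+w'$.

In move (B) we have $\tilde y+\tilde w=\tilde b>0$. Suppose that $\mu>\tilde b$. Then $b'=0$ and $y'=-w'\le0$, so $y'=\tilde y+\mu$. This gives $0=y'+w'\ge\tilde b+2\mu$, which is impossible. Hence $\mu\le\tilde b$ and $y'+b'\le y+b$.

In move (C) we have $y=b-w\le a$. Therefore $w'\ge\mu-2a$ and $w'\ge b'-y'\ge7a-2\mu$. Adding twice the first inequality to the second gives $a\le w'$, and then $\mu\le3w'$. Hence $y'+b'\le y+a+9w'\le y+b+10w'$.
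\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{Step 1: the problems.} Put
\[
N=\frac{R^2}{d^2},\qquad m=\lfloor N/2\rfloor,\qquad G=\frac{\omega(r)}{136r},\qquad M=\frac{\omega(d)}{16d}\ge G .
\]
By \eqref{ident} if $t\ge\kappa^2$, and directly otherwise, we have
\begin{equation}\label{Nfacts}
\kappa^2\le N\le\max\{t,\kappa^2\},\qquad N\omega(R\theta_t)\ge t\varepsilon_t .
\end{equation}
The variable is $x=(v,\psi)$, where $v=(y,w,\xi_0,\dots,\xi_t,z_1,\dots,z_m)$ and $\psi\in\R$. The dimension is $m+t+4\le2\max\{t,\kappa^2\}$. Define the affine functions
\begin{align*}
F_0&=G(2y+2\psi), & F_i&=G(y+d-z_i+2\psi),\\
E_j&=M(2w+\xi_j-y+15\psi), & E_{j,l}&=M(2w+\xi_j-y-9\xi_l+12\psi),
\end{align*}
for $1\le i\le m$ and $0\le j<l\le t$. In each of them, the coefficient of $\psi$ is at least the norm of the gradient in $v$. All $E_j$ and $E_{j,l}$ have gradients of the same norm $\sqrt{231}M<16M$. With maxima taken over all indices, let
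\[
f_1=\max\{0,F_0,F_i\},\qquad f_2=\max\{0,3Mw,E_j,E_{j,l}\},\qquad f=\max\{f_1,f_2\}.
\]
Let $x^*$ have all $z_i=d$ and all other coordinates zero. Then $f(x^*)=0=\min f$. For $P\subset\{1,\dots,t\}$ define
\begin{align*}
Z_P&=\{v:\ (y,w,\xi_j)\in\mathcal T\text{ for all }j,\ \ \xi_j=0\text{ for }j\notin P,\ \ z\in[0,d]^m\},\\
\X_P&=\{(v,\psi):\ \dist(v,Z_P)\le\psi\le4r,\ \ f_2(v,\psi)\le3Md\}\cap B(x^*,R).
\end{align*}
The set $\X_P$ is compact and convex, and it contains $x^*$.

\emph{Step 2: Assumption \ref{ass} holds.} Let $c$ have $y=60r$, $w=-r$, $\xi=0$, all $z_i=d$, and $\psi=3r$. On $B(c,r)$ we have $\dist(v,Z_P)\le2r\le\psi\le4r$, $w\le0$ and $\|x-x^*\|\le62r$. Also, every $E_j$ and $E_{j,l}$ is at most $M(-62+45+16)r<0$ there. Hence $B(c,r)\subset\X_P$.

On $\X_P$ we have $y\le64r$ and $z_i\ge-4r$. So $0\le f_1\le\omega(r)$ and $0\le f_2\le\omega(d)$ on $\X_P$. The Lipschitz constants of $f_1$ and $f_2$ are at most $\omega(r)/r$ and $\omega(d)/d$. Since $\omega(\rho_0)\min\{1,\rho/\rho_0\}\le\omega(\rho)$ for all $\rho,\rho_0>0$, both functions have modulus $\omega$ on $\X_P$, and so does $f$.

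\emph{Step 3: reduction of the projection.} Call $(v,0)$ \emph{regular} if $v\in Z_P$, at most one $\xi_j$ is nonzero, and $(y,w,b)$ is tight, where $b=\max_j\xi_j$. At a regular point, $f_2=3Mw\le3Md$ and
\[
\|x-x^*\|^2\le(60^2+1+61^2)r^2+md^2\le R^2 .
\]
Thus regular points lie in $\X_P$.

Let $(v,0)$ be regular, let $\eta\ge0$, and let $(g,\gamma)$ satisfy $\gamma\ge\|g\|$. Put $\tilde v=v-\eta g$ and $v'=\Pi_{Z_P}(\tilde v)$. Then $\|\tilde v-v'\|\le\eta\gamma$, so every $(\hat v,\hat\psi)\in\X_P$ satisfies
\[
(\tilde v-v')^T(\hat v-v')\le\|\tilde v-v'\|\,\dist(\hat v,Z_P)\le\eta\gamma\hat\psi .
\]
Consequently, if $(v',0)$ is regular, then it is the projection of $(\tilde v,-\eta\gamma)$ onto $\X_P$.

In $v'$, each $z_i$ is obtained by clipping $\tilde z_i$ to $[0,d]$. Moreover $\xi'_j=0$ if $j\notin P$ or $\tilde\xi_j\le0$, because lowering $\xi_j$ to zero preserves membership in $Z_P$. Suppose that at most one $j\in P$ has $\tilde\xi_j>0$, and call this value $\tilde b$, with $\tilde b=0$ if there is none. Then the remaining coordinates of $v'$ are given by the projection of $(\tilde y,\tilde w,\tilde b)$ onto $\mathcal T$.

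\emph{Step 4: the trajectory.} Start at $x_1=0$. We keep $x_s$ regular, with $\xi_l=0$ for all $l\ge s$. For scalar rules, fix $P=\{1,\dots,t\}$. For a general rule, we decide whether $s\in P$ after seeing $\eta_s$, and leave $s$ out unless stated otherwise. There are two cases.

Suppose first that $\max_{0\le i\le m}F_i(x_s)\ge f_2(x_s)$. Take $g_s=\nabla F_i$ for an active $F_i$. This produces move (A), with $a=2G\eta_s$ if $i=0$ and $a=G\eta_s$ otherwise. If $i\ge1$, then $z_i$ increases by at most $\min\{a,d\}$, and $F_i(x_s)\ge F_0(x_s)$ implies $y\le d$.

Suppose next that $\max_{0\le i\le m}F_i(x_s)<f_2(x_s)$. Then $w>0$, since $w=0$ would give $y\ge0$ and $F_0\ge0=f_2$. Choose $j<s$ with $\xi_j=b$. As $w=b-y$ and $\xi_s=0$, both $E_j$ and $E_{j,s}$ are active. Write $a=M\eta_s$.
\begin{itemize}
\item For a general rule, take $g_s=\nabla E_{j,s}$, and put $s$ in $P$ exactly when $a\ge b$.
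\item For a scalar rule, $a$ is the same for both gradients. Take $g_s=\nabla E_{j,s}$ if $a\ge b$, and $g_s=\nabla E_j$ otherwise.
\end{itemize}
If $a<b$, then $\xi_s$ stays zero and we obtain move (B). If $a\ge b$, then $\tilde\xi_j=b-a\le0$ and $\tilde\xi_s=9a$, and we obtain move (C). Neither move changes $z$.

By Step 3 and Lemma \ref{moves}, $x_{s+1}$ is regular, has $\xi_l=0$ for $l>s$, and does not depend on which later indices join $P$. Since $f$ does not depend on $P$, the sequence is a run of PSG on $(f,\X_P)$ for the final set $P$.

\emph{Step 5: the error of the average.} Let $w_s$ be the $w$-coordinate of $x_s$, and let $\bar w$ be the mean of $w_1,\dots,w_t$. Let $S$ be the sum of the $z$-coordinates of $x_t$. The potential starts at $0$ and ends at a value of at least $-d$. Summing the inequalities of Lemma \ref{moves} therefore gives
\[
S\le d+10\sum_{s=1}^tw_s .
\]

If $S\le md/2$, then some $z_i$ is at most $d/2$ at time $t$, and hence at all earlier times. Since $y\ge-w$ at every iterate,
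\begin{equation}\label{alt1}
f(\bar x_t)\ge\max\{G(d/2-\bar w),\,3M\bar w\}\ge\frac{Gd}4=\frac{\omega(r)\theta_t}{544}\ge\frac{\beta\varepsilon_t}{544}.
\end{equation}
If $S>md/2$, then $\sum_sw_s\ge md/40\ge Nd/120$. By \eqref{Nfacts},
\begin{equation}\label{alt2}
f(\bar x_t)\ge3M\bar w\ge\frac{N\omega(r\theta_t)}{640\,t}\ge\frac{\beta\varepsilon_t}{640}.
\end{equation}
As $f(x^*)=0$, the theorem follows.
\end{proof}

\begin{remark}
Let $\kappa\ge125$. For convex functions with values in an interval of length $V$ we have $\beta=1$. Theorems \ref{general} and \ref{lower} then show that the minimax dimension-free ergodic error of PSG is
\[
\Theta\Big(V\min\big\{1,(\kappa^2/t)^{1/3}\big\}\Big),
\]
with absolute constants. For $\alpha$-H\"older functions the two bounds agree in $t$ and $K$, and they differ by a factor of order $\kappa^\alpha$.
\end{remark}

\begin{remark}
The weights $s^{k/2}$ do not improve the exponent for a rule that is independent of the horizon. Suppose such a rule gave $f(\bar x_u^{(k)})-f(x^*)=\mathcal O(u^{-\gamma})$ for all $u$, uniformly over the $\alpha$-H\"older class, with $1/(3-\alpha)<\gamma<1$. Run the construction for a large $t$. Inequality \eqref{alt1} holds for every convex combination of the iterates, so the first case cannot occur. From $f\ge3Mw$ and $w_s\ge0$ we get $M\sum_{u/2<s\le u}w_s=\mathcal O(u^{1-\gamma})$ for $u\le t$. Summing over dyadic blocks gives $M\bar w=\mathcal O(t^{-\gamma})$, which contradicts \eqref{alt2}.
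\end{remark}

\begin{remark}
Theorem \ref{lower} concerns the ergodic output of PSG and is not an oracle lower bound. The best iterate can be faster, by the classical argument for normalized steps \cite{Shor,Nesterov}. Indeed, $f\le f(x^*)+\lambda V$ on the ball $(1-\lambda)x^*+\lambda B(c,r)$ for $\lambda\in(0,1]$. Applying \eqref{proj} at its centre with $h_s\equiv2R/\sqrt t$ gives $\min_{s\le t}\delta_s\le2\kappa V/\sqrt t$. For bounded convex functions, the best iterate and the average therefore have different optimal rates.
\end{remark}

\section*{Conclusion}
The step-sizes \eqref{step} keep the Lipschitz-free guarantee \eqref{xzzbound} and add ergodic and weak ergodic rates that require no control of the subgradients. The exponent is $1/3$ for bounded convex functions and $1/(3-\alpha)$ for $\alpha$-H\"older ones. For every modulus of continuity, the order in $t$ is optimal among deterministic step-size rules. Three questions remain open: the exact dependence on $R/r$ when $\alpha>0$, whether one rule can be optimal for all $\alpha$ at once, and whether randomized step-sizes help.

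\end{document}
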